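# Continuous Brézis - Haraux - type approximation of the range of a composite monotone operator of dense type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a linear continuous mapping between real Banach spaces and let $T$ be $3^*$-monotone, with $T_A=A^*\circ T\circ A$ maximal monotone and of dense type. Boţ, Grad and Wanka proved that $R(T_A)$ is dense in $A^*(R(T))$. We strengthen this in three ways, with no assumption on the spaces. First, the approximating points of the graph can be chosen to depend continuously on the right-hand side and on the tolerance. Second, under a relative interior condition the approximation can satisfy finitely many continuous linear equations exactly. Hence $Q(R(T_A))$ and $Q(A^*(R(T)))$ have the same relative interior for every linear continuous $Q$ of finite rank. An example shows that infinitely many equations cannot be allowed. Third, the formula for the closure of the range extends to compact, possibly nonmonotone perturbations satisfying an asymptotic $3^*$ inequality. The main tool is a continuous selection theorem for graphs of maximal monotone operators of type (NI).

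**Key words and phrases.** Monotone operator, Brézis - Haraux approximation, nonreflexive Banach space, continuous selection, subdifferential

## 1 Introduction

Brézis and Haraux ([3]) found conditions under which the range of a sum of monotone operators on a Hilbert space has the same closure and interior as the sum of their ranges. Reich ([17]), Pennanen ([16]) and, recently, Bùi ([6]) extended this to reflexive spaces and to compositions with linear mappings. For general Banach spaces, Boţ, Grad and Wanka ([1, Theorem 1], see also [2]) generalized a result of Riahi ([18]) as follows. If $T$ is $3^*$-monotone and $T_A=A^*\circ T\circ A$ is of dense type, then
$$\operatorname{cl}(A^*(R(T)))=\operatorname{cl}(R(T_A)),\qquad \operatorname{int}(A^*(R(T)))\subseteq R(\overline{T_A}),\tag{1}$$
where $\overline{T_A}$ is Gossez's extension of $T_A$ to the bidual. For sums, Yao ([23]) obtained the true range in the second relation under the stronger hypothesis of ultramaximal monotonicity.

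The second relation in (1) is void unless $A^*$ is onto, and it provides solutions only in the bidual. Thus all that (1) says about solutions in the space itself is that $R(T_A)$ is dense. In a reflexive space the resolvents, taken in a suitable norm, give approximate solutions that vary continuously with the data, which makes fixed point arguments possible. In a nonreflexive space the resolvents can have empty values.

We show that this continuity survives in every Banach space. Our main result, Theorem 2, has the same hypotheses as (1) and contains it. Suppose for simplicity that $T_A$ is also maximal monotone. Then there is a continuous mapping $(u,u^*)$ from $X^*\times(0,1]$ into the graph of $T_A$ with
$$\|u^*(x^*,t)-x^*\|<\operatorname{dist}(x^*,A^*(R(T)))+t .$$
Moreover, for every linear continuous $Q:X^*\to\mathbb R^n$,
$$\operatorname{ri}(Q(R(T_A)))=\operatorname{ri}(Q(A^*(R(T))))\neq\emptyset .$$
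This identity involves the range of $T_A$ itself and is never void. Theorem 3 extends the closure formula to a class of compact nonmonotone perturbations.

On the topological side, the closest earlier results known to us concern convex sets and subdifferentials. De Bernardi and Veselý ([8]) and Veselý ([21]) used parametric variational principles to study the connectedness of sets of support points and support functionals. In [21] the range of a subdifferential is shown to be pathwise connected when the space has a Fréchet smooth renorming. De Bernardi ([7]) proved higher connectedness properties of its graph and range under additional conditions. Section 4 gives contractibility of both sets in every Banach space.

Our selection theorem combines two known ideas. One is the iteration by which Marques Alves and Svaiter ([13]) and Voisei and Zălinescu ([22]) reach the graph of an operator from a representative function. The other is Michael's method of successively improving convex-valued selections ([14], [15]). The asymptotic condition in Theorem 3 is modelled on work of Gupta and Hess ([12]) and of Brézis and Nirenberg ([4]) in reflexive and Hilbert spaces.

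Section 2 collects the tools and Section 3 contains the main results. We turn to subdifferentials in Section 4 and give two applications in Section 5.

## 2 Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces and $X$ is regarded as a subspace of $X^{**}$. Topological notions refer to the norms unless stated otherwise. For a subset of $\mathbb R^n$, $\operatorname{ri}$ is the interior relative to its affine hull. A set $M\subseteq C$ is *homotopy dense* in $C$ if there is a continuous $\chi:C\times[0,1]\to C$ with $\chi(\cdot,0)=\mathrm{id}_C$ and $\chi(C\times(0,1])\subseteq M$.

A multifunction $\Phi$ on a metric space $P$ is *lower semicontinuous* if $\{p:\Phi(p)\cap O\ne\emptyset\}$ is open for every open set $O$.

**Proposition 1.** ([14]) *Let $\Phi$ be defined on a metric space and have nonempty convex values in a Banach space.*

*(i) If $\Phi$ is lower semicontinuous, then $p\mapsto\operatorname{cl}(\Phi(p))$ has a continuous selection.*

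*(ii) If $\{p:w\in\Phi(p)\}$ is open for each $w$, then $\Phi$ has a continuous selection.*

Part (i) is Michael's theorem, and (ii) follows from a partition of unity.

For a monotone operator $S:X\to2^{X^*}$ we write $D(S)$, $R(S)$ and $G(S)$ for its domain, range and graph. We put
$$H_S(a,a^*)=\sup_{(y,y^*)\in G(S)}\langle a^*-y^*,y-a\rangle,\qquad \Pi(S)=\{a^*:\ H_S(a,a^*)<+\infty\text{ for some }a\in X\}.$$
The function $H_S(a,a^*)+\langle a^*,a\rangle$ is Fitzpatrick's convex function ([9]), so $\Pi(S)$ is convex. One has $H_S=0$ on $G(S)$, and $H_S\ge0$ when $S$ is maximal.

**Definition 1.** ([3], [20]) The monotone operator $S$ is *$3^*$-monotone* if $H_S<+\infty$ on $D(S)\times R(S)$. It is of *type (NI)* if
$$\inf_{(y,y^*)\in G(S)}\langle y-x^{**},y^*-x^*\rangle\le0\quad\forall(x^{**},x^*)\in X^{**}\times X^*.$$

**Definition 2.** ([10]) The graph of $\overline S$ consists of those $(x^{**},x^*)$ for which some net $(x_i,x_i^*)$ in $G(S)$ satisfies $x_i\to x^{**}$ weak$^*$, $\|x_i\|\to\|x^{**}\|$ and $\|x_i^*-x^*\|\to0$. The operator $S$ is of *dense type* if $G(\overline S)$ is maximal monotone in $X^{**}\times X^*$.

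For $S$ of dense type, $G(\overline S)$ is the set of all pairs monotonically related to $G(S)$ ([10, Lemme 2.1]). We denote by $\widetilde S$ the restriction of $\overline S$ to $X$. The subdifferential of a proper convex lower semicontinuous function is maximal monotone, of dense type and $3^*$-monotone ([19], [10], [18]).

**Lemma 1.** *If $S$ is of dense type, then $\widetilde S$ is a maximal monotone extension of $S$ of type (NI), $R(\widetilde S)\subseteq\operatorname{cl}(R(S))$ and $H_{\widetilde S}=H_S$. In particular, $\widetilde S=S$ if $S$ is maximal.*

**Proof.** Maximality follows from the description of $G(\overline S)$. The nets in Definition 2 are eventually bounded, so the duality products converge along them. This gives $H_{\widetilde S}=H_S$, while the inclusion of ranges is clear. If $(x^{**},x^*)\notin G(\overline S)$, the infimum in Definition 1 is negative. Otherwise $\langle x_i-x^{**},x_i^*-x^*\rangle\to0$ along a net in $G(S)$. Hence $S$ and $\widetilde S$ are of type (NI). □

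Let $Z=X\times X^*$, with $\|(x,x^*)\|^2=\|x\|^2+\|x^*\|^2$, and set
$$c(x,x^*)=\langle x^*,x\rangle,\qquad r=c+\tfrac12\|\cdot\|^2\ge0 .$$
Expanding gives
$$r(z+w)\le r(z)+2\|z\|\|w\|+\|w\|^2\quad\forall z,w\in Z.\tag{2}$$
For a convex combination $w=\sum_i t_iw_i$ one has
$$\sum_i t_ic(w_i)-c(w)=\tfrac12\sum_{i,j}t_it_j\,c(w_i-w_j).\tag{3}$$

Let $\theta_S(w)$ be the infimum of $\sum_it_ic(w_i)$ over all representations of $w$ as a convex combination of points $w_i\in G(S)$, with $\inf\emptyset=+\infty$. The function $\theta_S$ is convex. Let $\bar\theta_S$ be its lower semicontinuous hull and put $d_S=\bar\theta_S-c$. The next lemma is known in substance ([13], [22]).

**Lemma 2.** *Let $S$ be maximal monotone and of type (NI).*

*(i) The function $d_S$ is nonnegative and lower semicontinuous, $G(S)=\{d_S=0\}$, and*
$$-c(w-w')\le2d_S(w)+2d_S(w')\quad\forall w,w'\in Z.$$

*(ii) For every $v\in Z$, the function $w\mapsto\theta_S(w)-c(w)+r(w-v)$ is convex and has infimum $0$.*

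**Proof.** (i) By (3) and monotonicity, $\theta_S\ge c$, with equality on $G(S)$. Since $c$ is continuous, the same holds for $\bar\theta_S$. Applying (3) to the midpoint of $w$ and $w'$ gives
$$\tfrac12c(w)+\tfrac12c(w')-\tfrac14c(w-w')=c\big(\tfrac{w+w'}2\big)\le\tfrac12\bar\theta_S(w)+\tfrac12\bar\theta_S(w'),$$
which is the asserted inequality. Thus every zero of $d_S$ is monotonically related to $G(S)$, and so belongs to $G(S)$.

(ii) The function is nonnegative. It is convex because $c(w-v)-c(w)$ is affine in $w$. Translating the graph preserves type (NI) and, by (3), translates $\theta_S-c$. We may therefore take $v=0$. For $\zeta=(x^*,x^{**})\in Z^*$, the conjugate of $\theta_S$ satisfies
$$\theta_S^*(\zeta)=\langle x^{**},x^*\rangle-\inf_{(y,y^*)\in G(S)}\langle y-x^{**},y^*-x^*\rangle\ge-\tfrac12\|\zeta\|^2 .$$
Fenchel duality applies since $\frac12\|\cdot\|^2$ is continuous. It gives $\inf(\theta_S+\frac12\|\cdot\|^2)=\max_\zeta(-\theta_S^*(\zeta)-\frac12\|\zeta\|^2)\le0$. □

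**Lemma 3.** *Let $z=(x,x^*)$, $w=(a,a^*)$ and $\gamma\ge0$ satisfy $r(z)-c(z-w)\le\gamma$. Then*
$$\|x^*\|\le\|a^*\|+2\|a\|+\sqrt{2\gamma},\qquad\|x\|\le\|a\|+2\|a^*\|+\sqrt{2\gamma}.$$
*In particular, $\|z\|\le5\|w\|+3\sqrt\gamma$.*

**Proof.** We have $r(z)-c(z-w)=\frac12\|z\|^2+\langle x^*,a\rangle+\langle a^*,x\rangle-\langle a^*,a\rangle$. Hence
$$(\|x\|-\|a^*\|)^2+(\|x^*\|-\|a\|)^2\le(\|a\|+\|a^*\|)^2+2\gamma ,$$
and the estimates follow. □

## 3 Continuous approximation of the range of a monotone operator composed with a linear mapping

We call a family $(S_p)_{p\in P}$, indexed by a metric space, *admissible* if each $S_p:X\to2^{X^*}$ is maximal monotone of type (NI) and $p\mapsto G(S_p)$ is lower semicontinuous. Our first result provides continuous selections of these graphs, although they need not be convex.

**Theorem 1.** *Let $(S_p)_{p\in P}$ be admissible and let $\delta:P\to(0,+\infty)$ be continuous. Then there is a continuous $z:P\to Z$ with $z(p)\in G(S_p)$ and $r(z(p))\le\delta(p)$ for all $p\in P$.*

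**Proof.** Write $\theta_p$ and $d_p$ for $\theta_{S_p}$ and $d_{S_p}$.

*Step 1.* We claim that for all continuous $v:P\to Z$ and $\varepsilon:P\to(0,+\infty)$ there is a continuous $w:P\to Z$ with
$$d_p(w(p))+r(w(p)-v(p))\le\varepsilon(p)\quad\forall p\in P.\tag{4}$$
By Lemma 2(ii), the sets
$$\Phi(p)=\{w\in Z:\ \theta_p(w)-c(w)+r(w-v(p))<\varepsilon(p)\}$$
are nonempty and convex. Let $O$ be open and $w\in\Phi(p_0)\cap O$. Then $w$ is a convex combination $\sum_it_iw_i$ of points of $G(S_{p_0})$ with
$$\sum_it_ic(w_i)-c(w)+r(w-v(p_0))<\varepsilon(p_0).$$
For $p$ near $p_0$, the finitely many $w_i$ can be replaced by nearby points of $G(S_p)$. Their convex combination with the same weights still lies in $O$ and satisfies the strict inequality at $p$. So $\Phi$ is lower semicontinuous.

Proposition 1(i) gives a continuous selection $w(\cdot)$ of $\operatorname{cl}(\Phi(\cdot))$. It satisfies (4), because $d_p$ is lower semicontinuous and $d_p\le\theta_p-c$.

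*Step 2.* By Proposition 1(ii) there is a continuous $m:P\to[1,+\infty)$ with $m(p)>\operatorname{dist}(0,G(S_p))$. Put $\eta=\min\{1,\delta/(58m)\}$ and $z_0=0$. Using Step 1, choose successively continuous mappings $z_n$ such that, with the argument $p$ omitted,
$$d_p(z_n)+r(z_n-z_{n-1})\le4^{-n}\eta^2\quad\forall n\ge1.$$
For $n\geq 1$, Lemma 2(i) yields
$$\begin{aligned}\tfrac12\|z_{n+1}-z_n\|^2&=r(z_{n+1}-z_n)-c(z_{n+1}-z_n)\\&\le r(z_{n+1}-z_n)+2d_p(z_{n+1})+2d_p(z_n)\le\tfrac52\,4^{-n}\eta^2 .\end{aligned}$$
Thus $\|z_{n+1}-z_n\|\le3\cdot2^{-n}\eta$. The sequence converges uniformly to a continuous mapping $z$, and $\|z-z_1\|\le3\eta$. Lower semicontinuity gives $d_p(z(p))=0$, that is, $z(p)\in G(S_p)$.

*Step 3.* Fix $p$ and take $w\in G(S_p)$ with $\|w\|<m$. By Lemma 2(i),
$$r(z_1)-c(z_1-w)\le r(z_1)+2d_p(z_1)\le1 .$$
Lemma 3 gives $\|z_1\|\le5m+3\le8m$. From (2) we obtain $r(z)\le\frac14\eta^2+48m\eta+9\eta^2\le58m\eta\le\delta$. □

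**Corollary 1.** *The graph of a maximal monotone operator $S$ of type (NI) is a retract of $X\times X^*$. In particular, it is contractible.*

**Proof.** Apply Theorem 1 on $P=Z\setminus G(S)$, with $G(S_p)=G(S)-p$ and $\delta(p)=\operatorname{dist}(p,G(S))^2$. For $w\in G(S_p)$, monotonicity gives $r(z(p))-c(z(p)-w)\le\delta(p)$. So $\|z(p)\|\le8\operatorname{dist}(p,G(S))$ by Lemma 3. The mapping $p\mapsto p+z(p)$, extended by the identity on $G(S)$, is therefore a continuous retraction. □

The next lemma is our substitute for the resolvent.

**Lemma 4.** *Let $(S_p)_{p\in P}$ be admissible and let $b:P\to X^*$ and $\lambda:P\to(0,+\infty)$ be continuous. There is a continuous selection $(u,u^*)$ of $p\mapsto G(S_p)$ such that, at every $p$,*
$$\frac\lambda2\|u\|^2+\frac1{2\lambda}\|u^*-b\|^2+\langle u^*-b,u\rangle\le1.\tag{5}$$
*For each $(a,a^*)\in Z$, with $\kappa=\sqrt{2\lambda(1+H_{S_p}(a,a^*))}$, one has*
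$$\|u^*-b\|\le\|a^*-b\|+2\lambda\|a\|+\kappa,\qquad\lambda\|u\|\le2\|a^*-b\|+\lambda\|a\|+\kappa.\tag{6}$$

**Proof.** The affine bijections
$$L_p(x,x^*)=\big(\sqrt{\lambda(p)}\,x,\ (x^*-b(p))/\sqrt{\lambda(p)}\big)$$
preserve duality products of differences, also on $X^{**}\times X^*$. They are jointly continuous in $(p,x,x^*)$. Hence the sets $L_p(G(S_p))$ are the graphs of an admissible family. Let $z$ be given by Theorem 1 for this family and $\delta=1$, and put $(u,u^*)=L_p^{-1}(z(p))$. Then (5) holds.

When $H_{S_p}(a,a^*)$ is finite, (6) is Lemma 3 with $w=L_p(a,a^*)$ and $\gamma=1+H_{S_p}(a,a^*)$. Otherwise there is nothing to prove. □

Taking a single operator $S$, $b=a^*$ and $\lambda\downarrow0$ in (6) recovers the known inclusion
$$\Pi(S)\subseteq\operatorname{cl}(R(S))\tag{7}$$
for maximal monotone operators of type (NI).

**Proposition 2.** *Let $(S_p)_{p\in P}$ be admissible. Let $b:P\to X^*$ and $\varrho:P\to\mathbb R$ be continuous, with $\operatorname{dist}(b(p),R(S_p))<\varrho(p)$ for all $p$. Then $p\mapsto G(S_p)$ has a continuous selection $(u,u^*)$ with $\|u^*(p)-b(p)\|<\varrho(p)$ for all $p$.*

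**Proof.** Let $\Lambda(p)$ be the set of those $\lambda>0$ for which some $(a,a^*)\in G(S_p)$ satisfies
$$\|a^*-b(p)\|+2\lambda\|a\|+\sqrt{2\lambda}<\varrho(p).$$
This is a nonempty interval. By lower semicontinuity, $\{p:\lambda\in\Lambda(p)\}$ is open for each $\lambda$. Choose a continuous $\lambda(p)\in\Lambda(p)$ by Proposition 1(ii) and apply Lemma 4. Since $H_{S_p}=0$ on $G(S_p)$, the claim follows from (6). □

We now come to the main result. Recall that $\widetilde{T_A}=T_A$ whenever $T_A$ is maximal monotone.

**Theorem 2.** *Let $T:Y\to2^{Y^*}$ be $3^*$-monotone and let $A:X\to Y$ be linear and continuous, with $T_A$ of dense type. Then $C=\operatorname{cl}(A^*(R(T)))$ is convex and equals both $\operatorname{cl}(R(T_A))$ and $\operatorname{cl}(R(\widetilde{T_A}))$. Moreover, the following hold.*

*(i) There is a continuous mapping $(u,u^*):X^*\times(0,1]\to G(\widetilde{T_A})$ with*
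$$\|u^*(x^*,t)-x^*\|<\operatorname{dist}(x^*,C)+t\quad\forall(x^*,t)\in X^*\times(0,1].$$
*In particular, $R(\widetilde{T_A})$ is homotopy dense in $C$.*

*(ii) For every linear continuous $Q:X^*\to\mathbb R^n$ and every $\xi\in\operatorname{ri}(Q(C))$,*
$$\operatorname{cl}\big(R(\widetilde{T_A})\cap Q^{-1}(\xi)\big)=C\cap Q^{-1}(\xi).$$
*If $T_A$ is maximal monotone, then*
$$\operatorname{ri}(Q(R(T_A)))=\operatorname{ri}(Q(A^*(R(T))))=\operatorname{ri}(Q(C))\ne\emptyset .$$

*(iii) If $x^*\in\operatorname{int}(\operatorname{conv}(A^*(R(T))))$, then $u(x^*,t)$ stays bounded as $t\downarrow0$. Each of its weak$^*$ cluster points $x^{**}$ satisfies $x^*\in\overline{T_A}(x^{**})$.*

**Proof.** Put $S=\widetilde{T_A}$. By Lemma 1 it is maximal monotone of type (NI). For $x_0\in D(T_A)$ and $z^*\in R(T)$ we have
$$H_S(x_0,A^*z^*)=H_{T_A}(x_0,A^*z^*)\le H_T(Ax_0,z^*)<+\infty.\tag{8}$$
Together with (7) and Lemma 1, this gives
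$$R(T_A)\subseteq A^*(R(T))\subseteq\Pi(S)\subseteq\operatorname{cl}(R(S))\subseteq\operatorname{cl}(R(T_A)).$$
All these sets have closure $C$, and $\Pi(S)$ is convex.

(i) Apply Proposition 2 with $P=X^*\times(0,1]$, $S_p=S$, $b(x^*,t)=x^*$ and $\varrho(x^*,t)=\operatorname{dist}(x^*,C)+t$. For $x^*\in C$, put $\chi(x^*,0)=x^*$ and $\chi(x^*,t)=u^*(x^*,t)$ if $t>0$. This is the required homotopy.

(ii) The inclusion "$\subseteq$" is clear. Fix $x^*\in C\cap Q^{-1}(\xi)$ and $\varepsilon\in(0,1)$, and let $E$ be the linear span of $Q(C)-\xi$. If $E=\{0\}$, the claim follows from (i).

Otherwise, choose a simplex $\Delta\subseteq Q(C)-\xi$ that is a neighborhood of $0$ in $E$. For each vertex $e_j$ choose $x_j^*\in C$ with $Qx_j^*=\xi+e_j$. Replacing $e_j$ by $se_j$ and $x_j^*$ by $x^*+s(x_j^*-x^*)$ for a small $s>0$, we may assume that $\|x_j^*-x^*\|<\varepsilon$ for all $j$. The affine mapping $\sigma:\Delta\to C$ with $\sigma(e_j)=x_j^*$ then satisfies
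$$Q\sigma(e)=\xi+e,\qquad\|\sigma(e)-x^*\|<\varepsilon\qquad\forall e\in\Delta.$$
The continuous mapping
$$e\mapsto Q\big(\sigma(e)-u^*(\sigma(e),t)\big)$$
takes values in $E$ of norm at most $\|Q\|t$. For a sufficiently small $t<\varepsilon$ it maps $\Delta$ into itself, so it has a fixed point $e$ by Brouwer's theorem. Then $y^*=u^*(\sigma(e),t)$ belongs to $R(S)$, $Qy^*=\xi$ and $\|y^*-x^*\|<2\varepsilon$. This proves the first formula.

If $T_A=S$, it follows that
$$\operatorname{ri}(Q(C))\subseteq Q(R(T_A))\subseteq Q(A^*(R(T)))\subseteq Q(C).$$
As $Q(C)$ is a nonempty convex subset of $\mathbb R^n$, these sets have the same affine hull and the same nonempty relative interior.

(iii) Let $t_k\to0$, $u_k=u(x^*,t_k)$ and $e_k^*=u^*(x^*,t_k)-x^*$, so that $e_k^*\to0$. Every sufficiently small $w^*\in X^*$ satisfies $x^*+w^*\in\Pi(S)$. Hence for some $a\in X$ the numbers $\langle w^*-e_k^*,u_k-a\rangle$ are bounded above, and
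$$\langle w^*,u_k\rangle\le\mathrm{const}(w^*)+\|e_k^*\|\|u_k\|.$$
By the uniform boundedness principle, $u_k/(1+\|e_k^*\|\|u_k\|)$ is bounded. Since $e_k^*\to0$, so is $(u_k)$. Passing to the limit in the monotonicity inequality shows that $(x^{**},x^*)$ is monotonically related to $G(T_A)$. It therefore lies in $G(\overline{T_A})$. □

**Remark 1.** The closure formula and (iii) give back Theorem 1 of [1], and their proofs follow the classical argument of [3]. The new assertions are (i) and (ii). Since $Q$ is open onto its image, (ii) applies to every closed affine subspace of finite codimension that meets $\operatorname{int}(C)$. The functionals defining this subspace may be arbitrary elements of $X^{**}$.

**Remark 2.** For nonmaximal $T_A$ one has to pass to $\widetilde{T_A}$. Indeed, the identity restricted to the rationals is $3^*$-monotone and of dense type on $\mathbb R$, and its graph is totally disconnected.

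**Corollary 2.** *Under the hypotheses of Theorem 2, $R(\widetilde{T_A})\cap U$ is contractible for every nonempty convex relatively open subset $U$ of $C$.*

**Proof.** Let $\tau(y^*)=\min\{1,\operatorname{dist}(y^*,C\setminus U)\}$, with $\tau=1$ if $U=C$. Fix $x_0^*\in R(\widetilde{T_A})\cap U$ and write $y_s^*=(1-s)x^*+sx_0^*$. With $\chi$ as in the proof of (i), the mapping $(x^*,s)\mapsto\chi(y_s^*,s(1-s)\tau(y_s^*))$ contracts $R(\widetilde{T_A})\cap U$ within itself to $x_0^*$. □

The operators themselves may also depend on a parameter.

**Corollary 3.** *For $p$ in a metric space, let $T_p$ and $A_p$ satisfy the hypotheses of Theorem 2. Assume that $S_p=A_p^*\circ T_p\circ A_p$ is maximal monotone and that $p\mapsto G(S_p)$ is lower semicontinuous. If $b$ and $\varrho$ are continuous and $\operatorname{dist}(b(p),A_p^*(R(T_p)))<\varrho(p)$ for all $p$, then there are continuous $u,u^*$ with $u^*(p)\in S_p(u(p))$ and $\|u^*(p)-b(p)\|<\varrho(p)$ for all $p$.*

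**Proof.** Combine Lemma 1, the closure formula of Theorem 2 and Proposition 2. □

The following example shows that finite codimension is the limit of what (ii) can give.

**Example 1.** Let $X=c_0$, with closed unit ball $B$ and first unit vector $e_1$. Let $h=\delta_B$ be the indicator function of $B$, and put
$$g(x)=\max\{0,\ \|x-2e_1\|+4(x_1-2)\}.$$
Take $Y=X\times X$, $Ax=(x,x)$ and $T=\partial g\times\partial h$. The continuous convex function $g$ vanishes on a neighborhood of $B$. Hence $T_A=\partial h$, which is maximal monotone and of dense type. Its range is the space $c_{00}$ of finitely supported sequences. On the other hand, $\partial g(2e_1)$ contains the unit ball of $\ell^1$ centered at $4e_1^*$. Thus
$$R(T_A)=c_{00},\qquad A^*(R(T))=R(\partial g)+c_{00}=\ell^1 .$$
Let $M\subseteq\ell^1$ be any closed subspace of infinite codimension. The Banach space $\ell^1/M$ has uncountable algebraic dimension, so $c_{00}+M\ne\ell^1$. Therefore some translate of $M$ misses $R(T_A)$ altogether.

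We close the section by adding a term that need not be monotone. A mapping $K:X\to X^*$ is called *compact* if it is continuous and sends bounded sets to relatively compact sets. For $x_0\in X$ put
$$W(K,x_0)=\Big\{k^*\in X^*:\ \liminf_{\|x\|\to\infty}\frac{\langle Kx-k^*,x-x_0\rangle}{\|x\|}\ge0\Big\}.$$

**Theorem 3.** *Under the hypotheses of Theorem 2, let $K$ be compact and $x_0\in D(T_A)$. Then*
$$A^*(R(T))+W(K,x_0)\subseteq\operatorname{cl}(R(\widetilde{T_A}+K)).$$
*If $R(K)\subseteq W(K,x_0)$, then $\operatorname{cl}(R(\widetilde{T_A}+K))=\operatorname{cl}(A^*(R(T))+R(K))$.*

**Proof.** Let $S=\widetilde{T_A}$, $s^*\in A^*(R(T))$, $k^*\in W(K,x_0)$ and $\varepsilon>0$. By (8), $\beta=H_S(x_0,s^*)$ is finite. As $K$ is bounded on bounded sets, there is $\gamma\ge0$ with
$$\langle Kx-k^*,x-x_0\rangle\ge-\varepsilon\|x\|-\gamma\quad\forall x\in X.$$
Fix $\lambda>0$. Let $(u,u^*):X^*\to G(S)$ be given by Lemma 4 for $P=X^*$ and $b(y^*)=s^*-y^*$. By (6), $u$ is bounded on bounded sets. So $\Psi(y^*)=K(u(y^*))-k^*$ is a compact mapping of $X^*$ into itself.

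Suppose that $y^*=\tau\Psi(y^*)$ with $\tau\in[0,1]$. Put $x=u(y^*)$ and
$$v^*=u^*(y^*)-b(y^*)=u^*(y^*)-s^*+\tau(Kx-k^*).$$
Then $\langle v^*,x-x_0\rangle\ge-\beta-\gamma-\varepsilon\|x\|$. Inserting this in (5) and multiplying by $2\lambda$, we get
$$(\lambda\|x\|-\varepsilon)^2+(\|v^*\|-\lambda\|x_0\|)^2\le\varepsilon^2+\lambda^2\|x_0\|^2+2\lambda(1+\beta+\gamma).\tag{9}$$
Thus $x$, and with it $y^*=\tau(Kx-k^*)$, is bounded independently of $\tau$. By Schaefer's fixed point theorem ([11]), there is a solution for $\tau=1$. For this solution $s^*+k^*+v^*\in(S+K)(x)$, and (9) gives
$$\|v^*\|\le\varepsilon+2\lambda\|x_0\|+\sqrt{2\lambda(1+\beta+\gamma)}.$$
Letting first $\lambda$ and then $\varepsilon$ tend to $0$ proves the inclusion. The equality follows from $R(S+K)\subseteq C+R(K)$. □

**Remark 3.** On $c_0$, the condition $R(K)\subseteq W(K,x_0)$ holds for every $x_0$ if $Kx=(2^{-n}\phi(x_n))_{n\ge1}$, where $\phi:\mathbb R\to[-1,1]$ is any continuous function with $\phi(s)=\operatorname{sign}s$ for $|s|\ge1$. Indeed, $\langle Kx-Ky,x-x_0\rangle\ge-2-2\|x_0\|$.

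Compactness cannot be omitted from Theorem 3. On $\ell^2$ take $T=0$, and let $K$ be a retraction of the unit ball onto the sphere ([11]), extended by the identity. Then $W(K,0)=\ell^2$, but $0\notin\operatorname{cl}(R(K))$.

## 4 Continuous approximation of the range of the subdifferential of a composite function

Let $f:Y\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, with $f\circ A$ proper. We use the condition

$(CQ_0)\qquad\operatorname{dom}((f\circ A)^*)\subseteq\operatorname{cl}(A^*(\operatorname{dom}(f^*))).$

It follows from the closedness condition $(CQ)$ of [1], under which $\operatorname{dom}((f\circ A)^*)=A^*(\operatorname{dom}(f^*))$ by [1, Proposition 1].

**Theorem 4.** *Put $C=\operatorname{cl}(A^*(R(\partial f)))$. Then $C=\operatorname{cl}(R(\partial(f\circ A)))$ if and only if $(CQ_0)$ holds. In that case the assertions (i) and (ii) of Theorem 2 hold with $T=\partial f$ and with $\partial(f\circ A)$ in place of both $T_A$ and $\widetilde{T_A}$.*

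**Proof.** By the Brøndsted - Rockafellar theorem ([5]), the range of a subdifferential is dense in the domain of the conjugate function. So $C=\operatorname{cl}(A^*(\operatorname{dom}(f^*)))$ and $\operatorname{cl}(R(\partial(f\circ A)))=\operatorname{cl}(\operatorname{dom}((f\circ A)^*))$. Since $A^*(\operatorname{dom}(f^*))\subseteq\operatorname{dom}((f\circ A)^*)$ always holds, the equivalence follows.

Now apply Theorem 2 to $\partial(f\circ A)$ and the identity of $X$. This gives everything except the equality $\operatorname{ri}(Q(A^*(R(\partial f))))=\operatorname{ri}(Q(C))$. For that, apply Theorem 2(ii) to $\partial f$, the identity of $Y$ and the mapping $Q\circ A^*$. The left-hand side is then the relative interior of the convex set $Q(A^*(\operatorname{cl}(R(\partial f))))$, which has the same closure as $Q(C)$. □

Even when $A$ is the identity, these results apply where [21] and [7] need additional assumptions.

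**Corollary 4.** *Let $X$ be any real Banach space.*

*(i) If $f$ is proper, convex and lower semicontinuous on $X$, then $G(\partial f)$ is a retract of $X\times X^*$. The set $R(\partial f)$ is contractible and homotopy dense in $\operatorname{cl}(\operatorname{dom}(f^*))$.*

*(ii) Let $F\subseteq X$ be nonempty, bounded, closed and convex, and let $\Sigma$ be the set of functionals attaining their maximum on $F$. Then $\Sigma\cap V$ is dense in $V$ for every closed affine subspace $V\subseteq X^*$ of finite codimension. If $\dim X\ge2$, the norm-one elements of $\Sigma$ form a pathwise connected set.*

**Proof.** Part (i) follows from Theorem 2 and Corollaries 1 and 2. For (ii), take $f=\delta_F$. Then $R(\partial f)=\Sigma$ and $C=X^*$, so Theorem 2(ii) gives the density. Let $\pi$ be a path in the unit sphere of $X^*$ joining two norm-one elements of $\Sigma$. Then $s\mapsto\chi(\pi(s),s(1-s))$ is a path in $\Sigma\setminus\{0\}$ with the same endpoints. Since $\Sigma$ is a cone, this path can be normalized. □

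## 5 Applications

We return to the two problems treated in [1], in arbitrary Banach spaces.

### 5.1 Solutions to perturbed optimization problems

Let $g$ and $h$ be proper convex lower semicontinuous functions on $X$ whose domains intersect. Assume that
$$\operatorname{dom}((g+h)^*)\subseteq\operatorname{cl}(\operatorname{dom}(g^*)+\operatorname{dom}(h^*)),$$
and put $C=\operatorname{cl}(R(\partial g)+R(\partial h))$.

**Theorem 5.** *Let $\varepsilon>0$.*

*(i) There are continuous mappings $\bar x:C\to X$ and $e^*:C\to X^*$ such that, for each $x^*\in C$, $\|e^*(x^*)\|<\varepsilon$ and $\bar x(x^*)$ minimizes $g+h-x^*-e^*(x^*)$.*

*(ii) If $x^*\in\operatorname{int}(C)$ and $M\subseteq X^*$ is a closed subspace of finite codimension, then there is $e^*\in M$ with $\|e^*\|<\varepsilon$ such that $g+h-x^*-e^*$ attains its minimum.*

**Proof.** Use Theorem 4 with $Ax=(x,x)$ and $f(y,z)=g(y)+h(z)$. For (i), put $t=\min\{1,\varepsilon\}$, $\bar x=u(\cdot,t)$ and $e^*(x^*)=u^*(x^*,t)-x^*$. For (ii), choose $Q$ with kernel $M$ and $\xi=Qx^*$. □

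**Remark 4.** The perturbation $e^*$ is needed. In Example 1, $g$ is continuous and $R(\partial g)+R(\partial h)=\ell^1$, yet $g+h-x^*$ attains its minimum only for $x^*\in c_{00}$. So the attainment asserted in [1, Theorem 3] can fail in nonreflexive spaces, where the argument given there yields a minimizer only in the bidual.

### 5.2 Complementarity problems with a nonmonotone term

Let $L\subseteq X$ be a closed convex cone and $L^*=\{x^*:\langle x^*,x\rangle\ge0\ \forall x\in L\}$.

**Theorem 6.** *Let $S:X\to2^{X^*}$ be $3^*$-monotone, with $S+\partial\delta_L$ maximal monotone and of dense type. Let $K$ be compact, let $x_0\in D(S)\cap L$, and assume that*
$$0\in\operatorname{cl}(R(S)-L^*+W(K,x_0)).$$
*Then for every $\varepsilon>0$ there are $e^*\in X^*$ with $\|e^*\|<\varepsilon$ and a pair $(x,x^*)$ such that*
$$x\in L,\qquad x^*\in L^*,\qquad\langle x^*,x\rangle=0,\qquad x^*\in S(x)+Kx+e^*.$$

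**Proof.** For $x\in L$ one has $\partial\delta_L(x)=\{y^*\in-L^*:\langle y^*,x\rangle=0\}$, so $R(\partial\delta_L)=-L^*$. Apply Theorem 3 with $Ax=(x,x)$ and the $3^*$-monotone operator $T=S\times\partial\delta_L$. We obtain $x\in L$, $y^*\in\partial\delta_L(x)$ and $e^*$ with $\|e^*\|<\varepsilon$ such that $-e^*\in S(x)+y^*+Kx$. Take $x^*=-y^*$. □

## References

1. Boţ, R.I., Grad, S.M., Wanka, G. – Brézis - Haraux - type approximation of the range of a monotone operator composed with a linear mapping, Proceedings of the International Conference in Memoriam Gyula Farkas, Cluj-Napoca (2006).
2. Boţ, R.I., Grad, S.M., Wanka, G. – On the Brézis - Haraux - type approximation in nonreflexive Banach spaces, in: Generalized Convexity and Related Topics, Springer (2007).
3. Brézis, H., Haraux, A. – Image d'une somme d'opérateurs monotones et applications, Israel Journal of Mathematics No. 23 (1976), 165-186.
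4. Brézis, H., Nirenberg, L. – Characterizations of the ranges of some nonlinear operators and applications to boundary value problems, Annali della Scuola Normale Superiore di Pisa No. 5 (1978), 225-326.
5. Brøndsted, A., Rockafellar, R.T. – On the subdifferentiability of convex functions, Proceedings of the American Mathematical Society No. 16 (1965), 605-611.
6. Bùi, M.N. – On a lemma by Brézis and Haraux, arXiv:2501.11662 (2025).
7. De Bernardi, C.A. – Higher connectedness properties of support points and functionals of convex sets, Canadian Journal of Mathematics No. 65 (2013), 1236-1254.
8. De Bernardi, C., Veselý, L. – On support points and support functionals of convex sets, Israel Journal of Mathematics No. 171 (2009), 15-27.
9. Fitzpatrick, S. – Representing monotone operators by convex functions, Proceedings of the Centre for Mathematical Analysis No. 20 (1988), 59-65.
10. Gossez, J.-P. – Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs, Journal of Mathematical Analysis and Applications No. 34 (1971), 371-395.
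11. Granas, A., Dugundji, J. – *Fixed point theory*, Springer, 2003.
12. Gupta, C.P., Hess, P. – Existence theorems for nonlinear noncoercive operator equations and nonlinear elliptic boundary value problems, Journal of Differential Equations No. 22 (1976), 305-313.
13. Marques Alves, M., Svaiter, B.F. – Brøndsted - Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces, Journal of Convex Analysis No. 15 (2008), 693-706.
14. Michael, E. – Continuous selections I, Annals of Mathematics No. 63 (1956), 361-382.
15. Michael, E. – Paraconvex sets, Mathematica Scandinavica No. 7 (1959), 372-376.
16. Pennanen, T. – On the range of monotone composite mappings, Journal of Nonlinear and Convex Analysis No. 2 (2001), 193-202.
17. Reich, S. – The range of sums of accretive and monotone operators, Journal of Mathematical Analysis and Applications No. 68 (1979), 310-317.
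18. Riahi, H. – On the range of the sum of monotone operators in general Banach spaces, Proceedings of the American Mathematical Society No. 124 (1996), 3333-3338.
19. Rockafellar, R.T. – On the maximal monotonicity of subdifferential mappings, Pacific Journal of Mathematics No. 33 (1970), 209-216.
20. Simons, S. – *From Hahn - Banach to monotonicity*, Springer, 2008.
21. Veselý, L. – A parametric smooth variational principle and support properties of convex sets and functions, Journal of Mathematical Analysis and Applications No. 350 (2009), 550-561.
22. Voisei, M.D., Zălinescu, C. – Strongly-representable monotone operators, Journal of Convex Analysis No. 16 (2009), 1011-1033.
23. Yao, L. – Characterizations of ultramaximally monotone operators, arXiv:1401.7428 (2014).
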